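# Online scaling of service chains with buffer costs and end-to-end deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A virtual network service is a chain of functions, each of which can be scaled by switching machines on and off. Millnert, Eker and Bini posed the problem of minimizing the cost of machines, start-ups and reserved buffers under a hard end-to-end deadline, and designed periodic schedules for constant traffic. We treat arbitrary traffic that is unknown in advance, and we compare with the best of all schedules. We use their fluid model over a finite horizon, with one common buffer price and with start-ups that are charged but take effect at once. Let the chain have $n$ functions, and let $M$ machines per function suffice for the peak input rate. We give a deterministic controller that meets every deadline and is $O(\log(nM))$-competitive. If $\log n\le(\log M)^{1-\varepsilon}$ for a fixed $\varepsilon>0$, the optimal competitive ratio is $\Theta(\log M/\log\log M)$. A forecast of half a deadline removes the dependence on $M$ and gives the ratio $O(\log n)$. When the input rate is unrestricted, no finite forecast gives a ratio below $\Omega(\sqrt{\log n})$.

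## 1. Introduction

Firewalls, packet inspectors and transcoders now run on virtual machines, and a network service is obtained by sending traffic through a chain of them. The operator pays for what is allocated, so capacity should follow the load. However, starting a machine has a price, postponing work needs buffer space, and every request must leave the chain before its deadline.

Millnert, Eker and Bini [1] turned this trade-off into an optimization problem. They optimized two families of periodic schedules for a constant input rate, and they named time-varying input as the next goal. Here we ask how close a controller that does not know the future can come to the best schedule in hindsight.

The functions cannot be controlled one at a time. A function with large machines that start cheaply prefers to work in bursts, while one with many small machines that are expensive to start prefers a steady rate. Converting one traffic shape into the other uses buffer space and a share of the common deadline. Which conversions are worthwhile, and hence where the buffers belong, depends on future traffic.

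We work in the fluid model of [1], with a finite horizon, a common buffer price, and start-ups that are charged but take effect at once. For $n$ functions and a peak load of $M$ machines per function, this paper contributes

- a deterministic controller that never misses a deadline and is $O(\log(nM))$-competitive, for all machine speeds, machine prices and start-up times;
- the optimal competitive ratio, $\Theta(\log M/\log\log M)$, whenever $\log n\le(\log M)^{1-\varepsilon}$, and in particular for every fixed chain length;
- an $O(\log n)$-competitive controller that uses a forecast of half a deadline, and an $\Omega(\sqrt{\log n})$ lower bound for every finite forecast under unrestricted load.

### Related works

Millnert, Eker and Bini later combined scaling with admission control for varying traffic [2]. Competitive algorithms for service chains were given by Wang et al. [3], who obtained the ratio $e/(e-1)$ for a single chain, and by Jia et al. [4] for chains spread over several data centers. In [3,4] the traffic of each time slot is served in that slot, so neither the algorithm nor the benchmark saves machines by queueing.

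For a single pool of servers, online right-sizing was analysed by Lin et al. [5] and by Albers and Quedenfeld [6]. Rutten and Mukherjee [7] let work wait at a cost. Vaze and Nair [8] proved a constant ratio for flow time plus energy on identical speed-scalable servers in tandem. These models have no price for reserved buffers. We know of no earlier competitive guarantee for the problem of [1].

Our proofs borrow several tools. Nested power-of-two packets come from lot sizing under constant demand [9,10]. Measuring a flow by its excess over a given rate is standard in network calculus [11]. Encoding ordered levels in a minimum cut follows Ishikawa [12]. Our buying rule is of the local-ratio type of Koufogiannakis and Young [13], and it is related to combinatorial ski rental [14]. The second lower bound uses the halving adversary for online hitting of intervals [15]. The main new step is Lemma 7, which turns an arbitrary schedule of the chain into a fractional cut.

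## 2. Problem formulation

Logarithms have base two unless a base is shown, and $(x)_+=\max(x,0)$. A *power of two* may have a negative exponent. A *$\theta$-cell* is an interval $[k\theta,(k+1)\theta)$ with $k$ an integer. Suprema of rates ignore null sets.

### 2.1 Input model

Requests enter a chain $F_1,\dots,F_n$ as a fluid. The rate $r(t)\ge0$ is any nonzero right-continuous step function with finitely many steps and bounded support in $[0,\infty)$. We write $R(t)=\int_0^t r$. The end-to-end deadline is $D>0$.

### 2.2 Service model

A machine of $F_i$ has speed $\bar s_i>0$. A *schedule* chooses the numbers of machines $m_i(t)$, which are integer step functions that vanish before time $0$, and service rates $0\le s_i(t)\le m_i(t)\bar s_i$. With $S_0=R$ and $S_i(t)=\int_0^t s_i$, it must satisfy
$$
q_i(t):=S_{i-1}(t)-S_i(t)\ge0,\qquad S_n(t+D)\ge R(t)
$$
for all $i$ and $t$. Put $\bar s_{\min}=\min_i\bar s_i$. The input has *load at most $M$* if $r(t)\le M\bar s_{\min}$ for all $t$. We always take $M\ge16$.

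### 2.3 Cost model

A machine of $F_i$ costs $c_i>0$ per time unit, and each start is charged as $\Delta_i>0$ additional time units. A unit of buffer costs $h>0$ for the whole billing period. If $N_i$ is the number of machine starts at $F_i$ and $q_i^{\max}=\max_t q_i(t)$, the cost is
$$
J=\sum_{i=1}^n c_i\Big(\int m_i(t)\,dt+\Delta_iN_i\Big)+h\sum_{i=1}^n q_i^{\max}.
$$
We call the first sum the *computing cost*. This is the finite-horizon form of the cost in [1]. The start-up time enters only through the charge. Physically, this corresponds to seeing the input one boot time ahead, and forecasts below are counted beyond that time.

If the buffer prices $h_i$ differ, our upper bounds hold with the extra factor $\max_i h_i/\min_i h_i$.

### 2.4 Problem definition

Let $J^*$ be the infimum of $J$ over all schedules for the given input. A *controller with forecast $H$* produces a schedule for every input, and its decisions up to time $t$ depend only on the input up to time $t+H$. It may enlarge a buffer reservation at any time, but it never gets a refund. It is *$\alpha$-competitive* if $J\le\alpha J^*$ on every input. For a randomized controller, $J$ is replaced by its expectation.

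Throughout, $d=\lceil\log n\rceil+1$. Hidden constants are absolute, except that they depend on $\varepsilon$ in Corollary 1.

**Theorem 1.**

(a) *For every integer $L\ge2$ there is a deterministic controller without forecast such that*
$$
J\le O\big(Ld+\log_L(nM)\big)\,J^*
$$
*for every $M$ and every input of load at most $M$.*

(b) *There is a deterministic $O(d)$-competitive controller with forecast $D/2$.*

**Theorem 2.**

(a) *For all $n$ and $M$ there is a chain of $n$ functions on which every randomized controller without forecast has ratio $\Omega(\log M/\log\log M)$ on inputs of load at most $M$.*

(b) *For every $n$ there is a chain of $n$ functions on which every randomized controller with a finite forecast has ratio $\Omega(\sqrt{\log n})$ on inputs of unrestricted load.*

Taking $L=2$ gives the ratio $O(\log(nM))$. Taking $L=\lceil(\log M)^{\varepsilon/2}\rceil$ gives the following.

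**Corollary 1.** *Fix $0<\varepsilon<1$ and let $\log n\le(\log M)^{1-\varepsilon}$. Over chains of $n$ functions and inputs of load at most $M$, the optimal competitive ratio without forecast is $\Theta(\log M/\log\log M)$, for both deterministic and randomized controllers.*

Section 3 reduces Theorem 1 to the design of one plan per batch of requests. Section 4 designs the plans and Section 5 bounds their cost. Section 6 proves Theorem 2.

## 3. Machine switching scheme

We first eliminate the variables $m_i$. The *cell cost* of a rate function $s$ at $F_i$ is
$$
\Gamma_i(s)=c_i\Delta_i\sum_{\Delta_i\text{-cells }A}\Big\lceil\sup_A s/\bar s_i\Big\rceil .
$$
It is monotone, and $\Gamma_i(\max(s,s'))\le\Gamma_i(s)+\Gamma_i(s')$.

**Lemma 1.** *In every schedule, the computing cost of $F_i$ is at least $\Gamma_i(s_i)/2$. Conversely, a step function $s_i$ can be supported online at computing cost at most $2\Gamma_i(s_i)$.*

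*Proof.* A machine that stays on for a time $\ell$ costs $c_i(\ell+\Delta_i)$ and meets at most $\ell/\Delta_i+2$ cells. This gives the first claim. For the second, start machines when they are needed and keep them until the end of the current cell. ∎

In Sections 3–5 we assume that each $\Delta_i$ is a power of two, which changes all costs by a factor of at most two. We fix a guess $G$ of the optimal cost and put $W=G/h$. A schedule of cost at most $G$ never holds more than $W$ requests. The guess is removed at the end of this section.

**Batches.** Batch $b$ opens at the first time $a_b$, not before the previous batch has closed, at which $r>0$. It closes at the time $e_b$ when it has collected volume $2W$, or at $a_b+D/2$ if that is earlier. Its volume is $w_b$ and its length is $\tau_b=e_b-a_b$. It is *full* if $w_b=2W$. Let $\hat R(t)$ be the volume of the batches closed by time $t$.

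**Slots.** Put $\tau^*=nW/\bar s_{\min}$, and let $\ell_b$ be the largest power of two with
$$
2\ell_b\le\min(\tau_b,\tau^*)/L .
$$
The *slot* of batch $b$ is the first $\ell_b$-cell that starts at or after $e_b$. It ends before $e_b+2\ell_b$. Different batches have different slots, because $e_{b'}\ge e_b+2\ell_{b'}$ for $b'>b$. A batch that is not full has $\tau_b=D/2$, so no slot is longer than its own.

**Plans and runs.** A *plan* for batch $b$ is a list $P_1\ge\dots\ge P_n$ of continuous, piecewise linear, nondecreasing curves. They vanish for $t\le0$, and for $t\ge\ell_b/2$ they are constant and at least $w_b$.

The plan is *run* once in each half of the slot. With forecast $D/2$, the batch is already known at $a_b$, and a third run starts then. Runs may overlap. A run $\pi$ of batch $b$, with plan $P^\pi$ and starting time $t_\pi$, has the weight
$$
\omega_\pi=\min\{w_b,\ \hat R(t_\pi)-S_n(t_\pi)\}.
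$$
The schedule is defined, in order of starting times, by
$$
S_i(t)=\max_{\pi:\,t_\pi\le t}\Big\{S_n(t_\pi)+\min\big(\omega_\pi,\,P_i^\pi(t-t_\pi)\big)\Big\},\tag{1}
$$
where an empty maximum is zero. Thus each run acts as if all undelivered requests were still waiting at the entrance.

A new term enters (1) at the value $S_n(t_\pi)\le S_i(t_\pi)$, so the curves are continuous. Also $R\ge\hat R\ge S_1\ge\dots\ge S_n$. The rate of $S_i$ is at most the largest current rate of a run. For $i\ge2$, the queue $q_i$ is at most the largest difference $P^\pi_{i-1}-P^\pi_i$. Lemma 1 therefore gives
$$
J\le2U+hq_1^{\max},\tag{2}
$$
where the *committed cost* is
$$
U=\sum_{i}\Gamma_i\Big(\max_\pi \dot P_i^\pi(\cdot-t_\pi)\Big)+h\sum_{i\ge2}\max_{\pi,t}\big(P_{i-1}^\pi(t)-P_i^\pi(t)\big).
$$

**Lemma 2.** *$S_n(t)$ is at least the total volume of the batches whose slots have ended by time $t$.*

*Proof.* Consider the runs in half-slots that have ended by $t$, and identify each with its half-slot. During such a run, $S_n$ grows by at least the weight of the run. Call a run of batch $b$ *short* if its weight is below $w_b$.

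Let $\pi_0$ be a short run with the latest starting time $t_0$. Its weight is $\hat R(t_0)-S_n(t_0)$. We build a family of disjoint runs, beginning with $\{\pi_0\}$. If there is no short run, we begin with the empty family and $t_0=0$.

Take the batches with $e_b>t_0$ whose slots have ended by $t$, in order of nonincreasing slot length. Their runs are not short. Let $I$ be the slot of the current batch $b$. No member of the family lies strictly inside $I$. Indeed, $\pi_0$ starts before $I$, and every other member is half of a different slot of length at least $|I|$. Cells whose lengths are powers of two are nested or disjoint, so two cases remain.

*Case (1): no member meets $I$.* Add both halves of $I$. The total weight grows by $2w_b$.

*Case (2): one member contains $I$.* Then some slot is longer than $I$, so $w_b=2W$. Replace that member, whose weight is at most $2W$, by both halves of $I$. The total weight grows by at least $w_b$.

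All members start at or after $t_0$. Hence $S_n(t)\ge\hat R(t_0)+\sum_b w_b$, where the sum is over the batches considered. The batches with $e_b\le t_0$ are counted in $\hat R(t_0)$. ∎

**Lemma 3.** *The curves (1) meet the deadline. If the load is at most $M$, then $q_1^{\max}\le2W(2+\log_L(nM))$. With the third run, $q_1^{\max}\le4W$ for every load.*

*Proof.* The slots of batch $b$ and of all earlier batches end by $a_b+D$. By Lemma 2, $S_n(a_b+D)\ge R(e_b)$, which gives the deadline.

Suppose that batches $b_1<\dots<b_k$ have closed by time $t$, but their slots have not ended. Then
$$
\tau_{b_{j+1}}\le t-e_{b_j}<\min(\tau_{b_j},\tau^*)/L .
$$
If $k\ge2$, it follows that $b_k$ is full and that
$$
\frac{2\tau^*}{nM}=\frac{2W}{M\bar s_{\min}}\le\tau_{b_k}<\frac{\tau^*}{L^{k-1}} .
$$
Hence $k\le1+\log_L(nM)$. Counting the open batch as well, Lemma 2 gives $R(t)-S_n(t)\le2W(k+1)$.

With the third run, let $x$ be the backlog $R-S_n$ at $a_b$. That run ends by $e_b$, so the backlog at $e_b$ is at most $(x-w_b)_++w_b$. By induction, the backlog is at most $2W$ whenever a batch opens or closes. It is therefore at most $4W$ at all times. ∎

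The next statement is proved in Sections 4 and 5.

**Proposition 1.** *There is an absolute constant $C_0$, and a rule that always chooses a plan for batch $b$ from $(a_b,e_b,w_b)$ and the earlier batches, with the following property. If the input has a schedule of cost at most $G$, then $U\le C_0LdG$.*

*Proof of Theorem 1.* We work in epochs, starting with $G=\sum_ic_i\Delta_i\le J^*$. If the plan for a batch $b$ would raise the committed cost of the epoch above $C_0LdG$, we discard that plan. The epoch finishes its earlier batches. All arrivals from $a_b$ onwards go to a new epoch with guess $2G$.

This can be done online. Without forecast, the new epoch does nothing until its first batch closes, which is not before $e_b$. With forecast, the decision is made at $a_b$.

Add up the schedules of the epochs. The sum is a schedule, and its cost is at most the sum of their costs. By (2) and Lemma 3, an epoch costs $O(Ld+\log_L(nM))\,G$. With forecast and $L=2$, it costs $O(d)\,G$.

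Any schedule $S$ for the whole input gives the schedule $(S_i-R(a))_+$ for the arrivals after time $a$, at no greater cost. By Proposition 1, an epoch with $G>J^*$ is therefore never ended. The guesses sum to at most $4J^*$. ∎

## 4. Design of the plans

Fix a balanced binary tree whose leaves, from left to right, are $1,\dots,n$. We identify a node $p$ with its interval of leaves. There are $d-1$ levels of inner nodes. In a plan, each node forwards requests at its own rate, and each inner node cuts the flow into packets that its children may send faster. The rates and packet sizes come from a minimum cut.

For the current batch, let $w$ and $\tau$ be the largest powers of two with $w\le w_b/2$ and $\tau\le\tau_b$. Put $\rho_0=w/\tau$. Call $F_i$ *fast* if $\Delta_i\le\tau$ and *slow* otherwise. For a slow $F_j$, let $A_j$ be the $\Delta_j$-cell that contains $a_b$.

The machines of fast functions are paid for batch by batch. Buffers and the machines of slow functions are shared between batches. We account for the shared resources by *items*, each of which is bought at most once:

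- a *buffer item* $(p,V)$, for an inner node $p$ and a power of two $V$, has price $hV/d$;
- a *speed item* $(j,A,\rho)$, for a $\Delta_j$-cell $A$ and a power of two $\rho$, has price $c_j\Delta_j\rho/\bar s_j$.

### 4.1 The network of a batch

The *levels* are the powers of two $\rho$ with $\rho_0<\rho\le2w/\min_i\Delta_i$. Besides a source and a sink, the network has the following vertices at each level $\rho$:

- $X_i(\rho)$ for every fast $F_i$;
- $Y_p(\rho)$ for every node $p$;
- $Z_p(\theta,\rho)$ for every inner node $p$ and every power of two $\theta\in[\min_i\Delta_i,\tau]$.

The arcs are listed below.

| Type | Arc | Condition | Capacity |
|---|---|---|---|
| 1 | source $\to X_i(\rho)$ | | $c_iw/\rho$ |
| 2 | $Y_i(\rho)\to X_i(\rho')$ | $\rho'\le\rho$ | $c_iw\rho/(\bar s_i\rho')$ |
| 3 | $Z_p(\theta,\rho)\to Y_p(\rho)$ | | $\mu\theta$ |
| 4 | $Y_p(\rho)\to Y_{p'}(\rho')$ | $p'\subseteq p$, $\rho'\le\rho$ | $\infty$ |
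| 5 | $X_i(\rho)\to Y_i(\rho)$ | | $\infty$ |
| 6 | $X_i(\rho)\to$ sink | $\Delta_i\rho>w$ | $\infty$ |
| 7 | $X_i(\rho)\to Z_p(\theta,\rho')$ | $i\in p$, $\theta\ge\Delta_i$, $\theta\rho'=\Delta_i\rho$ | $\infty$ |
| 8 | $X_i(\rho)\to Y_p(\rho)$ | $p$ inner, $i\in p$, item $(p,\Delta_i\rho)$ not bought | $\infty$ |
| 9 | $Y_j(\rho)\to$ sink | $F_j$ slow, item $(j,A_j,\rho)$ not bought | $\infty$ |

An arc of type 8 or 9 *belongs to* the item named in its condition. The parameter $\mu$ is a price for delay.

Let $g$ be the maximum flow value. If some function is fast, then $g$ is a continuous function of $\mu$ that lies between two positive constants. We can therefore choose $\mu>0$ with
$$
g=768\,\mu d\tau .\tag{3}
$$
If no function is fast, there are no levels and $g=0$.

Given a minimum cut, let $x_i$ be the largest level $\rho$ with $X_i(\rho)$ on the source side, and define $y_p$ in the same way from the vertices $Y_p(\rho)$. If there is no such level, use the value $\rho_0$. For an inner node, put
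$$
V_p=\max\{\Delta_ix_i:\ i\in p,\ F_i\text{ fast},\ x_i>y_p\},
$$
with $V_p=0$ if the set is empty.

**Lemma 4.** *These numbers have the following properties.*

1. *If $p'\subseteq p$, then $y_{p'}\ge y_p$ and, for inner nodes, $V_{p'}\le V_p$. For fast $F_i$, we have $x_i\le y_i$ and $\Delta_ix_i\le w$.*
2. *If $V_p>0$, the item $(p,V_p)$ has been bought. If $F_j$ is slow and $y_j>\rho_0$, the item $(j,A_j,y_j)$ has been bought.*
3. $\displaystyle\sum_{i\text{ fast}}\frac{c_iw}{x_i}\Big(1+\frac{y_i}{\bar s_i}\Big)\le2g+w\sum_{i\text{ fast}}\frac{c_i}{\bar s_i}$.
4. $\sum_pV_p/y_p\le1536\,d\tau$.

*Proof.* No infinite arc leaves the source side. Types 4–6 give the claims about $x$ and $y$ in property 1, and the claim about $V$ follows from them. Types 8 and 9 give property 2.

The vertex $X_i(2x_i)$ exists and lies on the sink side. Its type 1 arc is cut and has capacity $c_iw/(2x_i)$. If $y_i>x_i$, the arc $Y_i(y_i)\to X_i(2x_i)$ is also cut, and it has capacity $c_iwy_i/(2\bar s_ix_i)$. This proves property 3.

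Finally, let $V_p=\Delta_ix_i$ with $x_i>y_p$, and put $\theta=V_p/(2y_p)\ge\Delta_i$. A type 7 arc puts $Z_p(\theta,2y_p)$ on the source side, so its type 3 arc is cut. Hence $\mu\sum_pV_p/(2y_p)\le g$, and (3) gives property 4. ∎

### 4.2 From a cut to a plan

Put $\kappa=2^{15}$. Walk around the tree from left to right, so that each edge is traversed twice. For $i\ge2$, let $\mathcal W_i$ list the upper endpoints of the edges traversed between leaves $i-1$ and $i$, with multiplicity. Each inner node appears at most four times in these lists altogether.

**Lemma 5.** *The batch has a plan such that*

1. *the rate of $P_i$ needs at most $\kappa L(1+y_i/\bar s_i)$ machines;*
2. *$P_{i-1}-P_i\le\sum_{p\in\mathcal W_i}V_p/d$ for $i\ge2$;*
3. *at a fast $F_i$, each run has cell cost at most $12\kappa Ld\,\dfrac{c_iw}{x_i}\Big(1+\dfrac{y_i}{\bar s_i}\Big)$.*

*Proof.* Put
$$
\hat y_p=\kappa L\max(y_p,\bar s_{\min}),\qquad \hat V_p=V_p/d,\qquad \theta_p=\hat V_p/\hat y_p .
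$$
We define a cumulative curve $\Sigma_p$ for each node. The root sends volume $4w\ge w_b$ at rate $\hat y_{\rm root}$, starting at time $0$. Let $p'$ be a child of $p$. If $V_p=0$, set $\Sigma_{p'}=\Sigma_p$. Otherwise, cut the volume into consecutive packets of size $\hat V_p$. The curve $\Sigma_{p'}$ starts each packet when $\Sigma_p$ does, and sends it at rate $\hat y_{p'}\ge\hat y_p$.

By Lemma 4(1), a positive $\hat V_p$ divides $4w$ and the packet sizes of all ancestors of $p$. So $\Sigma_p$ sends each packet of size $\hat V_p$ without interruption, in time $\theta_p$. It follows that
$$
0\le\Sigma_p(t)-\Sigma_{p'}(t-\theta_p)\le\hat V_p,\qquad
0\le\Sigma_{p'}(t)-\Sigma_p(t)\le\hat V_p .\tag{4}
$$

During the walk we keep a delay $o$, which is initially zero. A step from $p$ down to a child adds $\theta_p$ to it, and a step up leaves it unchanged. To each visit of a node $p$ we attach the curve $\Sigma_p(t-o)$, and $P_i$ is the curve attached to leaf $i$. By (4), a step along an edge with upper endpoint $p$ lowers the curve by an amount in $[0,\hat V_p]$. This proves $P_1\ge\dots\ge P_n$ and property 2. The rate of $P_i$ is at most $\hat y_i$, which gives property 1.

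All curves are constant after time $4w/\hat y_{\rm root}+2\sum_p\theta_p$. By Lemma 4(4), this time is at most $3076\,\tau/(\kappa L)$. Since $V_p\le w\le W$, it is also at most $6\tau^*/(\kappa L)$. It is therefore at most $\min(\tau_b,\tau^*)/(8L)\le\ell_b/2$, as a plan requires.

For a fast $F_i$, let $p$ be the highest node with $i\in p$ and $y_p\ge x_i$. Either $p$ is the root, or its parent $\tilde p$ has $V_{\tilde p}\ge\Delta_ix_i$. In both cases $\Sigma_p$ grows on at most $4wd/(\Delta_ix_i)$ intervals, of total length at most $4w/x_i$. The curve $\Sigma_i$ grows only inside these intervals. After any time shift they meet at most $12dw/(\Delta_ix_i)$ of the $\Delta_i$-cells, which gives property 3. ∎

### 4.3 Buying items

For a flow $f$, let $f_e$ be the total flow on the arcs that belong to item $e$.

**Lemma 6.** *Some maximum flow satisfies $\sum_ef_e\le dg$.*

*Proof.* Decompose a maximum flow into paths. Levels never increase along a path. Call the passage from an $X$-vertex to the next $Y$-vertex a *climb*.

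Suppose that consecutive climbs end at nodes $p$ and $p'$. Between the two climbs the path uses only arcs of types 4 and 2. The second climb therefore starts at a leaf that lies in both $p$ and $p'$, so the two nodes are nested. If $p'\subseteq p$, replace the part of the path between the two endpoints by one type 4 arc. The flow remains feasible, and the number of climbs falls.

After all such replacements, the climbs of each path end at strictly increasing nodes. The path then has at most $d-1$ arcs of type 8 and at most one of type 9. ∎

Every item has a *credit*, which starts at zero and is kept from batch to batch. To plan a batch, run an auxiliary clock from $0$ to $1$. This takes no real time.

1. Compute $\mu$ from (3), a minimum cut, and a flow as in Lemma 6.
2. Raise the credit of every item $e$ at rate $f_e$.
3. When the credit of an item reaches its price, buy the item, delete its arcs, and return to step 1 without resetting the clock.

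Only finitely many items occur in the network, so the procedure ends. Let $g_b$ be the integral of the flow value over the auxiliary clock. Among the cuts computed, take one of least capacity. Its capacity is at most $g_b$. The plan of the batch is the one that Lemma 5 builds from this cut.

## 5. Comparison with an arbitrary schedule

Fix a schedule $S^*$ of cost at most $G$. For a $\Delta_i$-cell $A$, put $m_i^*(A)=\lceil\sup_As_i^*/\bar s_i\rceil$. By Lemma 1,
$$
\sum_{i,A}c_i\Delta_im_i^*(A)\le2G .
$$

Define the *window* of batch $b$ as $[a_b,e_b]$ if the batch is full, and as $[a_b,e_b+D]$ otherwise. The schedule $S^*$ passes the first half of the batch through the whole chain within this window. For a full batch this holds because $S^*$ stores at most $W$ requests. For the other batches it follows from the deadline. The window has length at most $3\tau_b\le6\tau$.

**Fast functions.** Let $\Gamma_b^*$ be the sum of $c_i\Delta_im^*_i(A)$ over the fast $F_i$ and the $\Delta_i$-cells $A$ that overlap the window in positive length. Among the batches with $\tau_b\ge\Delta_i$, a $\Delta_i$-cell overlaps the windows of at most two full batches. It overlaps the windows of at most four other batches, since these windows have length $3D/2$ and start at least $D/2$ apart. Moreover, each function serves at least $w$ in the window. Hence
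$$
\sum_b\Gamma_b^*\le12G,\qquad w\sum_{i\text{ fast}}\frac{c_i}{\bar s_i}\le\Gamma_b^* .\tag{5}
$$

**Slow functions.** Let $\hat m_j(A)$ be the sum of $m_j^*$ over $A$ and the next three cells. For a slow $F_j$ we have $\Delta_j>\tau_b$, so the window lies in $A_j$ and the next three cells. Hence
$$
\sum_{j,A}c_j\Delta_j\hat m_j(A)\le8G,\qquad \hat m_j(A_j)\ge1,\qquad\rho_0\le6\bar s_j\hat m_j(A_j).\tag{6}
$$

**Reference items.** Let $B_p$ be the sum, over $i\in p$, of the maximum queue lengths of $S^*$. Let $\mathcal E^*$ consist of the items $(p,V)$ with $V<B_p$ and the items $(j,A,\rho)$ with $\rho<\bar s_j\hat m_j(A)$. Each leaf lies in fewer than $d$ inner nodes. Summing geometric series, the total price of $\mathcal E^*$ is therefore at most $2G+16G=18G$.

**Lemma 7.** *Every maximum flow computed for batch $b$ satisfies*
$$
g\le240\,\Gamma_b^*+2\sum_{e\in\mathcal E^*}f_e .
$$

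*Proof.* We may assume that some function is fast. In this proof, let
$$
S_i=\min\{w,\ (S_i^*-R(a_b))_+\},
$$
and let $s_i$ be its rate. These curves are ordered, they rise from $0$ to $w$ within the window, and $s_i\le s_i^*$. For $i,j\in p$, the difference $S_i-S_j$ has a constant sign and absolute value at most $B_p$. Write $v_i(A)=\int_As_i$.

We assign to each vertex a potential, which measures the fraction of the volume that $S^*$ moves above the corresponding rate.

**Blocks.** Fix an inner node $p$ and a length $\theta$. A *trace* is a nondegenerate interval $[S_i(t),S_i(t+\theta)]$, where $i\in p$ and $[t,t+\theta)$ is a $\theta$-cell. There are finitely many traces, and they cover $[0,w]$. Starting at $0$, repeatedly jump to the largest right endpoint of a trace that contains the current point. This cuts $[0,w]$ into *blocks*. Each block lies in a trace, and each trace is covered by at most two blocks.

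**Potentials.** Define
$$
\begin{aligned}
\phi(X_i(\rho))&=\frac1w\sum_{\Delta_i\text{-cells }A}\big(v_i(A)-6\rho\Delta_i\big)_+,\\
\phi(Y_p(\rho))&=\frac1w\min_{j\in p}\int(s_j-\rho)_+\,dt,\\
\phi(Z_p(\theta,\rho))&=\frac1w\sum_{\text{blocks }I}\big(|I|-3\rho\theta\big)_+ .
\end{aligned}
$$
Put $z=\min(1,2\phi)$, with $z=1$ at the source and $z=0$ at the sink. The *drop* of an arc is $(z(\text{tail})-z(\text{head}))_+$. By flow conservation, $g$ is at most the sum over all arcs of flow times drop. We bound this sum type by type.

**Types 4 and 6.** There is no drop. For type 6 this is because $v_i(A)\le w<\rho\Delta_i$.

**Types 5 and 8.** For $j\in p$ we have $v_j(A)\ge v_i(A)-B_p$, and so
$$
\int_A(s_j-\rho)_+\ge\big(v_i(A)-B_p-\rho\Delta_i\big)_+ .
$$
For $j=i$ the same holds without the term $B_p$. Thus type 5 has no drop, and type 8 has a drop only if $\rho\Delta_i<B_p$, that is, only if its item is in $\mathcal E^*$.

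**Type 9.** If the item is not in $\mathcal E^*$, then $s_j\le\rho$ and there is no drop. Since all drops are at most one, types 8 and 9 together contribute at most $\sum_{e\in\mathcal E^*}f_e$.

**Type 7.** Put $V=\rho\Delta_i=\rho'\theta$. Let $I_A$ be the range of $S_i$ on the $\Delta_i$-cell $A$. Since $A$ lies in a $\theta$-cell, $I_A$ is covered by at most two blocks. Therefore
$$
\sum_A(|I_A|-6V)_+\le\sum_I\sum_A(|I_A\cap I|-3V)_+\le\sum_I(|I|-3V)_+ ,
$$
and there is no drop.

**Type 1.** A cell with $v_i(A)\ge12\rho\Delta_i$ adds at least $v_i(A)/w$ to $2\phi(X_i(\rho))$. So the drop is at most the fraction of the volume that lies in the other cells. For fixed $i$, capacity times drop sums to at most
$$
c_i\sum_{A:\,v_i(A)>0}v_i(A)\sum_{\rho>v_i(A)/(12\Delta_i)}\frac1\rho
\ \le\ 24\,c_i\Delta_i\,\#\{A:v_i(A)>0\}.
$$
Type 1 contributes at most $24\Gamma_b^*$.

**Type 2.** Fix a $\Delta_i$-cell $A$ with $v=v_i(A)>0$, and put
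$$
\hat s=\bar s_im_i^*(A),\qquad\alpha=\rho/\hat s,\qquad\beta=6\rho'\Delta_i/v .
$$
Since $s_i\le\hat s$ on $A$, we have $\int_A(s_i-\rho)_+\le v(1-\alpha)_+$. The cell thus adds at most $v[(1-\alpha)_+-(1-\beta)_+]$ to $w[\phi(Y_i(\rho))-\phi(X_i(\rho'))]$. This amount is positive only if $\alpha<\min(\beta,1)$, and it is then at most $v\min(\beta,1)$.

We have $\rho/\rho'=6\hat s\Delta_i\alpha/(v\beta)$. Both $\alpha$ and $\beta$ range over geometric sequences of ratio two. Multiplying by the capacities and summing gives at most
$$
\frac{6c_i\hat s\Delta_i}{\bar s_i}\sum_\beta\ \sum_{\alpha<\min(\beta,1)}\frac{\alpha\min(\beta,1)}{\beta}
\le12\,c_i\Delta_im_i^*(A)\sum_\beta\min(\beta,1/\beta)
\le48\,c_i\Delta_im_i^*(A).
$$
Passing from $\phi$ to $z$ at most doubles a drop. Type 2 contributes at most $96\Gamma_b^*$.

**Type 3.** Request $v\in(0,w]$ leaves $F_i$ at time $T_i(v)=\min\{t:S_i(t)\ge v\}$. Let $\lambda_p(v)=T_{\max p}(v)-T_{\min p}(v)$ be its delay inside $p$. For a block $I$, let $\nu_I(u)$ be the measure of $\{v\in I:\lambda_p(v)>u\}$.

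Apart from its left endpoint, the block $I$ leaves some $F_i$ with $i\in p$ within a time interval of length $\theta$. Any other $j\in p$ is either upstream or downstream of $i$. So those of these requests that have $\lambda_p\le u$ leave $F_j$ within an interval of length $\theta+u$. The requests lying between them do the same. During the time that $F_j$ spends on $I$, the integral of $(s_j-\rho)_+$ is therefore at least
$$
\big(|I|-\nu_I(u)-\rho(\theta+u)\big)_+ .
$$
Different blocks occupy disjoint times at $F_j$. For any choice of numbers $u_I\ge0$ we obtain
$$
w\big[\phi(Z_p(\theta,\rho))-\phi(Y_p(\rho))\big]\le\sum_I\big(\nu_I(u_I)+\rho u_I-2\rho\theta\big)_+ .\tag{7}
$$

Choose $u_I$ as the first $u$ among $\theta,2\theta,4\theta,\dots$ with $\nu_I(u)\le\rho u$. If $u_I=\theta$, the term of $I$ in (7) vanishes. Otherwise the term is at most $2\rho u_I$, and minimality gives $\rho u_I<2\nu_I(u_I/2)$. Hence the terms of all levels $\rho$ that choose a given $u>\theta$ sum to at most $8\nu_I(u/2)$.

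Sum (7) over $\rho$, multiply by $\theta$, and sum over $\theta$. With $u$ ranging over powers of two, the right-hand sides total at most
$$
8\sum_\theta\theta\sum_{u\ge\theta}\big|\{\lambda_p>u\}\big|
\le16\sum_uu\,\big|\{\lambda_p>u\}\big|
\le32\int_0^w\lambda_p(v)\,dv .
$$
Nodes of equal depth are disjoint, so $\sum_p\lambda_p(v)\le6d\tau$. After doubling for $z$, type 3 contributes at most $384\,\mu d\tau$, which equals $g/2$ by (3).

**Conclusion.** We have shown that $g\le120\,\Gamma_b^*+g/2+\sum_{e\in\mathcal E^*}f_e$, and the lemma follows. ∎

*Proof of Proposition 1.* Integrate Lemma 7 over the auxiliary clock and sum over the batches. No credit exceeds its price, so (5) gives
$$
\sum_bg_b\le240\cdot12\,G+2\cdot18\,G=O(G).
$$
By Lemma 6, the total price $\Pi$ of the bought items is at most $d\sum_bg_b=O(dG)$. We now bound the three parts of $U$.

*Buffers.* Let $\bar V_p$ be the largest $V$ for which $(p,V)$ is bought, or zero if there is none. By Lemmas 4(2) and 5(2), the buffer term of $U$ is at most $4\sum_ph\bar V_p/d\le4\Pi$.

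*Fast functions.* By Lemmas 5(3) and 4(3) and by (5), the runs of batch $b$ have cell cost $O(Ld)(g_b+\Gamma_b^*)$ at its fast functions. The sum over the batches is $O(LdG)$.

*Slow functions.* Fix $j$ and $A$, and suppose that $F_j$ is slow with $A_j=A$ for at least one batch. The runs of all such batches lie in $A$ and the next two cells. Let $y$ be the largest of their values $y_j$. By Lemma 5(1), the pointwise maximum of their rates has cell cost at most $3\kappa Lc_j\Delta_j(1+y/\bar s_j)$. By Lemma 4(2), either $(j,A,y)$ has been bought, or $y$ is the value $\rho_0$ of one of these batches. By (6), the sum over all $j$ and $A$ is at most $3\kappa L(\Pi+7\cdot8\,G)$.

Each part is $O(LdG)$. ∎

## 6. Lower bounds

In both proofs we give a random input with finitely many outcomes, and show that $\mathbb EJ\ge\alpha\,\mathbb EJ^*$ for every deterministic controller. By averaging, every randomized controller then has ratio at least $\alpha$.

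### 6.1 Accelerating traffic

*Proof of Theorem 2(a).* Let $K\ge2$ be the largest integer with $K^{2K}\le M$, so that $K=\Theta(\log M/\log\log M)$. Put $\Lambda=K^2$ and $T=2\Lambda^K$. The chain has
$$
\bar s_i=\Delta_i=D=1,\qquad c_1=1,\qquad c_i=1/n\ \ (i>1),\qquad h=KT .
$$
The input consists of $T$ independent episodes, which start at times $0,3,6,\dots$. In step $k$ of an episode, one unit of volume arrives at rate $\Lambda^k$. Every episode has a step $1$. After a step $k<K$, the next step follows immediately with probability $1/\Lambda$, and otherwise the episode ends. An episode lasts less than one time unit, and the load is at most $M$.

**Offline cost.** For an episode with $k$ steps, run $\Lambda^{k-1}$ machines at each function for two time units. Only $F_1$ queues requests, and its queue never exceeds one. The deadline is met, and the computing cost is at most $6\Lambda^{k-1}$. Step $k$ is reached with probability $\Lambda^{1-k}$. Hence $\mathbb EJ^*\le6KT+h=7KT$.

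**Online cost.** Given the past, call an episode *guarded* if, were it to have all $K$ steps, $F_1$ would serve at least $1/2$ during some step $k$. The controller does the same whenever step $k$ is reached, and the cell cost is then at least $\Lambda^k/2$. So a guarded episode has conditional expected cell cost at least $\Lambda/2$. If an unguarded episode has all $K$ steps, the queue of $F_1$ reaches $K/2$.

*Case (1): with probability at least $1/2$, at least $T/2$ episodes are guarded.* By Lemma 1,
$$
\mathbb EJ\ge\tfrac12\cdot\tfrac T4\cdot\tfrac\Lambda2=TK^2/16 .
$$

*Case (2): with probability more than $1/2$, at least $T/2$ episodes are unguarded.* The probability that there are $T/2$ unguarded episodes, and that none of the first $T/2$ of them has all $K$ steps, is at most $(1-\Lambda^{1-K})^{T/2}\le e^{-\Lambda}<1/4$. Hence
$$
\mathbb EJ\ge\tfrac14\cdot hK/2=TK^2/8 .
$$

In both cases the ratio is at least $K/112$. ∎

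### 6.2 Unknown buffer position

*Proof of Theorem 2(b).* It suffices to treat $n=2N$ with $N=2^{K+1}-1$ and $K\ge1$, since functions of negligible price can be appended.

Number the nodes of a complete binary tree of depth $K$ by $u=1,\dots,N$ in preorder. Each node has a *smooth* function and a *bursty* function. The segment of $u$ consists of its smooth function, then the segments of its children, and then its bursty function. The chain is the segment of the root. Put
$$
\zeta=n^2,\quad\Lambda=\zeta^{N+4},\quad r_u=\Lambda^{2u},\quad x_u=\Lambda r_u,\quad w_u=\Lambda^{2N}\zeta^u,\quad D=2,\quad h=K .
$$

| Function of $u$ | Speed | Start-up time | Price per time unit |
|---|---|---|---|
| smooth | $1$ | $1/r_u$ | $1/(nw_N)$ |
| bursty | $x_N$ | $1/x_u$ | $x_u/w_u$ |

Choose a uniformly random root-to-leaf path $u_0,\dots,u_K$. In phase $k=0,\dots,K-1$, volume $w_{u_k}$ arrives at rate $r_{u_k}$. The phases start at fixed integer times and are separated by more than $H+D+1$, where $H$ is the forecast.

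**Offline cost.** Call the queue of the bursty function of $u_K$ the *gap*. Consider the phase of a node $u$, shifted so that it starts at time $0$.

Give the input and the functions before the gap the curve $\tilde S_i(t)=r_ut$. Give the other functions the curve that sends one unit at rate $x_u$ from each multiple of $1/r_u$. Then modify the curve of each bursty function with $u'>u$. Whenever the old curve first reaches a multiple of $1/n$, including $0$, the new curve sends $1/n$ at rate $x_N$. This raises the curve by an amount between $0$ and $1/n$.

Now $|\tilde S_i-\tilde S_{i-1}|\le\delta_i$, where $\delta_i=1+1/n$ at the gap and $\delta_i=1/n$ elsewhere. The curves
$$
S_i=\min\{w_u,\ (\tilde S_i-\delta_1-\dots-\delta_i)_+\}
$$
have queues in $[0,2\delta_i]$. They meet the deadline, because $\sum_i\delta_i=2$ and $r_u\ge1$. The same buffers serve all phases, at cost at most $4K$. The computing costs of the phase are as follows.

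- The smooth function of a node $u'$ before the gap costs at most $(w_u+r_u/r_{u'})/(nw_N)\le2/n$.
- A smooth function after the gap has $u'>u$, so $r_{u'}\ge x_u$. It serves at most $w_u+1$ bursts, at cost at most $2/(nw_N)$ each.
- The bursty function of $u$ serves at most $w_u+1$ bursts, at cost at most $2/w_u$ each.
- A bursty function with $u'<u$ keeps one machine on. It costs at most $2\zeta^N/\Lambda+1/w_{u'}\le1/n$.
- A bursty function with $u'>u$ serves at most $nw_u+1$ bursts, at cost at most $2/w_{u'}$ each. The total is at most $4/n$.

Each phase costs $O(1)$, and so $J^*=O(K)$.

**Online cost.** Let $\mathcal Q_u$ be the set of queues in the segment of $u$, excluding the first one. Let $B_k$ be the sum over $\mathcal Q_{u_k}$ of the largest queue lengths seen up to the last deadline of phase $k$. Put $Q=\sum_iq_i^{\max}$.

Given $u_k$, the queue lengths counted in $B_k$ are independent of $u_{k+1}$, and the two children of $u_k$ have disjoint sets of queues. In expectation, at least half of $B_k$ therefore lies in $\mathcal Q_{u_k}\setminus\mathcal Q_{u_{k+1}}$. These sets are disjoint for different $k$, so
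$$
\mathbb EQ\ge\tfrac12\sum_k\mathbb EB_k .\tag{8}
$$

We claim that if $Q\le K$, then phase $k$ has cell cost at least $\gamma_k=\min\{K,1/(2B_k)\}$. Write $u=u_k$, and suppose that the bursty function of $u$ works in $m$ of its cells during the phase. This costs at least $m/w_u$, so we may assume that $m<\gamma_kw_u$. During these $m$ cells, the smooth function of $u$ serves at least $w_u-mB_k\ge w_u/2$.

Suppose that a cell $A$ of the smooth function contains $m_A>0$ of these cells, and that the smooth function serves $v_A$ during them. At most one unit enters the chain during $A$, so $v_A\le1+Q\le2K$. The peak rate in $A$ is at least $x_uv_A/m_A$. By the Cauchy–Schwarz inequality, the cell cost of the smooth function is at least
$$
\frac{\Lambda}{nw_N}\sum_A\frac{v_A}{m_A}
\ge\frac{\Lambda}{nw_N}\cdot\frac{(w_u/2)^2}{2Km}
\ge\frac{\Lambda w_u}{8nK^2w_N}
\ge\frac{\zeta^4}{8nK^2}\ge K .
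$$
This proves the claim.

By Lemma 1, we get $J\ge\frac K2Q+\frac12\sum_k\gamma_k$ when $Q\le K$. The same inequality holds when $Q>K$, because $J\ge KQ$ and $\sum_k\gamma_k\le K^2$. With (8),
$$
\mathbb EJ\ge\sum_{k=0}^{K-1}\mathbb E\Big[\frac{KB_k}4+\frac{\gamma_k}2\Big]\ge\frac{K^{3/2}}2 .
$$
The ratio is $\Omega(\sqrt K)=\Omega(\sqrt{\log n})$. ∎

## 7. Summary

We have studied the service-chain model of [1] under arbitrary time-varying input, over a finite horizon, with a common buffer price and immediate start-ups. A deterministic controller meets every deadline at a cost within a factor $O(\log(nM))$ of the best schedule in hindsight. When $\log n\le(\log M)^{1-\varepsilon}$, the optimal factor is $\Theta(\log M/\log\log M)$. A forecast of half a deadline removes the dependence on the load, and the optimal factor then lies between orders $\sqrt{\log n}$ and $\log n$.

The exact dependence on $n$ remains open, as does a bound that is independent of the spread of the buffer prices. The constants in our construction are large, and we have not tried to reduce them.
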